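\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Fk}{\mathcal F_\kappa}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sP}{\mathsf P}
\newcommand{\sE}{\mathsf E}
\newcommand{\sW}{\mathsf W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Logarithmic Dimension Dependence for Chasing Convex Functions\\
with Euclidean Quadratic Growth under Non-Euclidean Movement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In convex function chasing, a learner pays the value of each revealed function at its decision, plus the distance between consecutive decisions. For general convex functions, the optimal competitive ratio is linear in the dimension $d$ in every norm. For smooth functions with quadratic growth and Euclidean condition number $\kappa$, it drops to $\Theta(\kappa^{1/3})$, provided that movement is Euclidean as well. If the movement norm has distortion $D$ from the Euclidean norm, the known general guarantees lose a factor polynomial in $D$.

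We show that the true dependence on the distortion is logarithmic. For every movement norm on $\R^d$ we obtain the ratio $O(\sqrt{\kappa\log 2D}+\log 2D)$. This is tight: for $\ell_\infty$ movement the optimal ratio is $\Theta(\sqrt{\kappa\log d})$ whenever $\log_2 d\le\kappa\le d$. For $\ell_1$ movement we remove the dimension entirely and achieve $12\kappa^{1/3}$, which is optimal up to a constant. For every $\ell_p$ movement cost we determine the optimal ratio in high dimension up to polylogarithmic factors, and we prove that a dimension-free ratio exists exactly when $p\in\{1,2\}$.
\end{abstract}

\noindent\textbf{Keywords:} convex function chasing, quadratic growth, non-Euclidean movement, competitive ratio

\section{Introduction}

Convex function chasing models sequential decisions that are costly to revise. A learner starts at $x_0\in\R^d$. In round $t$ it sees a convex function $f_t\ge0$, moves to a point $x_t$, and pays the hitting cost $f_t(x_t)$ and the movement cost $\norm{x_t-x_{t-1}}$, where $\norm\cdot$ is a fixed norm. An algorithm is $C$-competitive if, on every input and with $u_0=x_0$,
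\[
\ALG:=\sum_{t=1}^T\bigl(f_t(x_t)+\norm{x_t-x_{t-1}}\bigr)
\le C\min_{u_1,\dots,u_T}\sum_{t=1}^T\bigl(f_t(u_t)+\norm{u_t-u_{t-1}}\bigr)=:C\cdot\OPT .
\]

Without further assumptions, the best ratio is $\Theta(d)$ in every norm \cite{Sel20,Chr26}. Argue, Gupta and Guruganesh \cite{AGG20} showed that good conditioning removes the dimension. He, Yang, Jiang and Zhang \cite{HYJZ26} then found the optimal rate for Euclidean movement: their Clipped Proximal Descent (CPD) is $\frac{32}7(1+\kappa^{1/3})$-competitive on the class $\Fk$ of smooth functions with quadratic growth and condition number $\kappa$.

This guarantee uses one geometry for two unrelated purposes. The condition number describes the objective and is normally Euclidean. The movement norm describes the system being reconfigured. For example, switching servers on and off has a weighted $\ell_1$ cost \cite{LLWA12}, and the time taken by actuators working in parallel is an $\ell_\infty$ cost. Write $|\cdot|$ for the Euclidean norm, and define the \emph{distortion} of the movement norm by
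\[
D=\max_{|x|=1}\norm x\Big/\min_{|x|=1}\norm x .
\]
For $\ell_p$ we have $D=d^{|1/2-1/p|}$.

The usual way to handle such norms is norm equivalence \cite{CGW18}, which turns the bound for CPD into $O(D\kappa^{1/3})$. Measuring the condition number in the movement norm only hides this loss. A function that is smooth and strongly convex with respect to $\ell_p$ has condition number at least $d^{|1-2/p|}$ in that norm, as one sees by computing the trace of a Hessian with coordinate vectors and with random sign vectors. For $\ell_1$ there is one further easy bound: replacing $f_t$ by an isotropic quadratic and chasing each coordinate separately \cite{BGKPSS15} gives $O(\kappa)$.

We ask whether conditioning overcomes the dimension when the two geometries disagree. We keep the Euclidean class $\Fk$ and let the movement norm be arbitrary. The dependence on $D$ turns out to be logarithmic, and for $\ell_1$ movement nothing is lost compared with the Euclidean case.

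\subsection{Main results}

Decisions range over $\R^d$ unless stated otherwise. The algorithms are deterministic and know $\kappa$ and the norm. No bound depends on $T$, and the lower bounds hold for randomized algorithms against oblivious inputs.

\paragraph{General movement.}
Our first algorithm is Multiscale Dual Averaging (MDA). Uniform convexity is recalled in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:general}
Let the movement norm have distortion $D$.
\begin{enumerate}
\item[(a)] There is an $O\bigl(\sqrt{\kappa\log 2D}+\log 2D\bigr)$-competitive algorithm on $\Fk$.
\item[(b)] If the norm is $(q,K)$-uniformly convex with $2\le q<\infty$, then MDA has competitive ratio
$O\bigl(K\kappa^{(q-1)/(2q-1)}\log^{1+1/q}(2\kappa D)\bigr)$ on $\Fk$.
\end{enumerate}
The hidden constants are universal.
\end{theorem}

\paragraph{$\ell_1$ movement.}
Our second algorithm, Coordinatewise Steiner Descent (CSD), has no logarithmic factor. It also tolerates arbitrary separable convex costs, which include time-varying box constraints.

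\begin{theorem}\label{thm:l1}
Let $\norm x=\sum_i\mu_i|x_i|$ with arbitrary weights $\mu_i>0$. Then CSD is $12\kappa^{1/3}$-competitive on $\Fk$. The same ratio holds for hitting costs $f_t(x)+\sum_i\chi_{t,i}(x_i)$, where $f_t\in\Fk$ and each $\chi_{t,i}:\R\to[0,\infty]$ is closed, proper and convex.
\end{theorem}

\paragraph{Lower bounds.}
Let $C_p^*(\kappa,d)$ be the optimal ratio on $\Fk$ in $\R^d$ with $\ell_p$ movement. Put
\[
\theta_p=\tfrac13\quad(1\le p\le2),\qquad
\theta_p=\tfrac{p-1}{2p-1}\quad(2\le p<\infty),\qquad
\theta_\infty=\tfrac12 .
\]

\begin{theorem}\label{thm:lower}
The following bounds hold.
\begin{enumerate}
\item[(a)] If $d\ge\kappa^{2/3}$, then $C_p^*(\kappa,d)\ge\kappa^{\theta_p}/6$.
\item[(b)] If $d\ge4$ and $\log_2d\le\kappa\le d$, then $C_\infty^*(\kappa,d)=\Omega(\sqrt{\kappa\log d})$.
\item[(c)] If $p\notin\{1,2\}$, then $C_p^*(1,d)=\Omega_p\bigl((\log d/\log\log d)^{1-1/p}\bigr)$.
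\item[(d)] For infinitely many $d$ there is a polytope $\mathcal X\subset\R^d$ such that, if decisions are restricted to $\mathcal X$, the optimal ratio on $\mathcal F_1$ with $\ell_1$ movement is $\Omega(d^{1/8})$.
\end{enumerate}
\end{theorem}

By part (d), Theorems~\ref{thm:general} and~\ref{thm:l1} cannot extend to arbitrary convex decision sets, although the Euclidean result of \cite{HYJZ26} does. The other parts, together with the upper bounds and CPD, give the following picture.

\begin{corollary}\label{cor:lp}
Fix $p\in[1,\infty]$.
\begin{enumerate}
\item[(a)] For $d\ge\kappa^{2/3}$, we have $\kappa^{\theta_p}/6\le C_p^*(\kappa,d)\le O_p(\kappa^{\theta_p}\log^{3/2}2d)$.
\item[(b)] For $\log_2d\le\kappa\le d$ and $d\ge4$, we have $C^*_\infty(\kappa,d)=\Theta(\sqrt{\kappa\log d})$.
\item[(c)] The quantity $\sup_dC_p^*(\kappa,d)$ is $\Theta(\kappa^{1/3})$ if $p\in\{1,2\}$. For every other $p$ it is infinite, even when $\kappa=1$.
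\end{enumerate}
\end{corollary}

\subsection{Key techniques}

\paragraph{General movement.}
Quadratic growth places a good comparator near the minimizer in Euclidean distance, while its path is short in the movement norm. Converting either fact into the other costs a factor $D$. We avoid the conversion by splitting the comparator into differences of local time averages. Each difference is small in the movement norm, and it is close in Euclidean distance to the corresponding difference for the minimizers, which the learner knows. We learn each difference with a regularizer that has one term for each norm.

Two devices make the bound sharp. First, we measure time by accumulated gradient norm, so that $O(\log 2\kappa D)$ time scales suffice for any horizon. Second, we average over all shifts of a dyadic grid. The Euclidean errors of the different scales then add as orthogonal components do, however irregular the curvature of the costs is. Only the comparator's movement is charged once per scale.

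\paragraph{$\ell_1$ movement.}
Linearizing the hitting cost separates the coordinates. In each coordinate we maintain a work function and play a weighted average of the minimizers of its linear tilts. The weight vanishes quadratically at the extreme tilts. As a result, the movement is controlled by the gradient times the spread of those minimizers. Smoothness pays for the gradient, and quadratic growth pays for the spread.

\paragraph{Organization.}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and basic tools. Sections~\ref{sec:general}, \ref{sec:l1} and~\ref{sec:lower} prove the three theorems in order, and Section~\ref{sec:conclusion} lists the remaining gaps. Three supporting lemmas are proved in Appendix~\ref{app}.

\section{Related work}\label{sec:related}

\paragraph{Chasing convex bodies and functions.}
The problem goes back to Friedman and Linial \cite{FL93}. Linear upper bounds are due to Argue et al.\ \cite{AGGT20} and Sellke \cite{Sel20}, and Christianson \cite{Chr26} proved a linear lower bound in every norm. The scalar rule inside CSD is a reweighting of Sellke's functional Steiner point, and is related to the one-dimensional algorithm of Bansal et al.\ \cite{BGKPSS15}. Mart\'inez-Rubio and Guzm\'an \cite{MG26} also work with two norms, in order to bound absolute movement for nested bodies.

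\paragraph{Dimension-free guarantees.}
The closest results are those of \cite{AGG20,HYJZ26} described above. Dimension-free ratios are also known for locally polyhedral costs \cite{CGW18} and for squared Euclidean movement \cite{GLSW19,HYJZ26}. Our lower bounds start from the random-sign quadratics of \cite{AGG20} and the Hadamard construction of \cite{BKLLS20}. The logarithms come from combining directions whose Euclidean lengths decay geometrically.

\paragraph{Online learning and multiscale methods.}
Wavelet decompositions of a comparator were used for dynamic regret in \cite{BW19,ZCP23}, and adding the iterates of several learners is an idea of Cutkosky \cite{Cut19}. Our local learner combines regularized dual averaging \cite{Xia10} with optimism \cite{RS13}. Absorbing squared gradients by smoothness is standard \cite{SST10}, as is the coordinatewise treatment of linear losses with $\ell_1$ switching costs \cite{ZCP22}. Averaging over dyadic grids comes from signal processing \cite{CD95} and harmonic analysis \cite{NTV03}.

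\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The inner product $\ip\cdot\cdot$ belongs to the Euclidean norm $|\cdot|$, and $\#I$ is the size of a finite set $I$. The length of a path is always measured in $\norm\cdot$. The class $\Fk$ consists of the functions satisfying the next two assumptions.

\begin{assumption}\label{ass:smooth}
The function $f_t:\R^d\to[0,\infty)$ is convex, and $\nabla f_t$ is $L_t$-Lipschitz in $|\cdot|$ with $L_t>0$.
\end{assumption}

\begin{assumption}\label{ass:qg}
The function $f_t$ has a minimizer $v_t$, and $f_t(x)-f_t(v_t)\ge\frac{L_t}{2\kappa}|x-v_t|^2$ for all $x$.
\end{assumption}

Since the learner sees $f_t$, it knows $v_t$ and a valid $L_t$. For a comparator sequence with $u_0=x_0$, write
\begin{equation}\label{eq:HPE}
H=\sum_tf_t(u_t),\qquad P=\sum_t\norm{u_t-u_{t-1}},\qquad E=\sum_tL_t|u_t-v_t|^2 .
\end{equation}
We use Assumption~\ref{ass:qg} only through the inequality $E\le2\kappa H$.

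\paragraph{Linearization.}
Let $g=2\nabla f_t(x)$. Convexity gives $2f_t(x)\le2f_t(u)+\ip g{x-u}$. Smoothness and nonnegativity give $|g|^2\le8L_tf_t(x)$. Hence, for every $u$,
\begin{equation}\label{eq:lin}
f_t(x)\le2f_t(u)+\ip g{x-u}-\frac{|g|^2}{8L_t}.
\end{equation}

\paragraph{Averaging a path.}
We will use the following fact several times.

\begin{lemma}\label{lem:avg}
Take weighted averages of a piecewise constant path over disjoint time intervals, listed in increasing order. The resulting sequence is no longer than the path.
\end{lemma}

\begin{proof}
Sample one time from each interval according to its weights. The sampled sequence is no longer than the path. Now take expectations and apply Jensen's inequality.
\end{proof}

\paragraph{Uniform convexity.}
For $2\le q<\infty$ and $K\ge1$, a norm is \emph{$(q,K)$-uniformly convex} if
\[
\frac{\norm y^q+\norm{y'}^q}2-\Bigl\lVert\frac{y+y'}2\Bigr\rVert^q\ge\Bigl\lVert\frac{y-y'}{2K}\Bigr\rVert^q
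\qquad\text{for all }y,y'.
\]
The $\ell_p$ and Schatten-$p$ norms satisfy this with $(q,K)=(p,1)$ for $2\le p<\infty$, and with $(q,K)=(2,(p-1)^{-1/2})$ for $1<p\le2$ \cite{BCL94}. By convention, every norm is $(\infty,1)$-uniformly convex.

\section{General movement}\label{sec:general}

Multiplying the inner product by a constant changes neither $\kappa$ nor $E$. In this section we therefore assume that
\[
|x|\le\norm x\le D|x|.
\]
Let the norm be $(q,K)$-uniformly convex with $q\in[2,\infty]$. Given a power of two $M\ge2$, set
\begin{equation}\label{eq:params}
J=5+\bigl\lceil\log_2(D\sqrt M)\bigr\rceil,\quad n=M2^J,\quad
a=20KM\Bigl(\frac JM\Bigr)^{1/q},\quad h=\frac aM,\quad \beta=\frac{520}M .
\end{equation}

\subsection{Multiscale Dual Averaging}

\paragraph{A linear game.}
The core of MDA plays a game whose steps we call \emph{ticks}. At tick $k=1,\dots,N$ it chooses $X_k\in\R^d$. It then observes a vector $G_k$ with $|G_k|\le h$, an anchor $V_k\in\R^d$, and a weight $\Lambda_k>0$. For $k\le0$ we put $G_k=0$, $V_k=x_0$ and $\Lambda_k=\Lambda_0$, where $\Lambda_0>0$ is a parameter. For an interval $B$ of ticks and a sequence $Y$, let
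\[
\Lambda(B)=\sum_{k\in B}\Lambda_k,\qquad Y[B]=\frac1{\Lambda(B)}\sum_{k\in B}\Lambda_kY_k .
\]

Fix a shift $\tau\in\{0,\dots,n-1\}$. Its \emph{grid intervals} are the integer intervals $[\tau+m2^i,\tau+(m+1)2^i)$ with $m\in\mathbb Z$ and $1\le2^i\le n$. For $0\le j\le J$, a \emph{window of level $j$} is a grid interval of size $M2^j$ that meets $[1,N]$. It consists of $M$ grid intervals of size $2^j$, called its \emph{blocks}.

For a window $I$, let $I_1,I_2,I_3$ be the three preceding grid intervals of the same size, with $I_1$ the most recent. If $I$ has level $j<J$, let $I^+$ be the grid interval of size $M2^{j+1}$ that immediately precedes the one containing $I$. Thus $I^+$ is $I_1\cup I_2$ or $I_2\cup I_3$. Define
\[
c_I=\begin{cases}V[I_1]-V[I^+],&j<J,\\0,&j=J,\end{cases}\qquad
\Lambda_I^*=\min_{m\le3}\Lambda(I_m),\qquad b_I=\beta\Lambda_I^*,\qquad
r_I=\frac{\norm{c_I}+aD^2/b_I}{4^J}.
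\]
These quantities are known when $I$ begins. The regularizer of $I$ is
\[
\psi_I(y)=a\,\phi_I(\norm y)+b_I|y-c_I|^2,\qquad
\phi_I(s)=s+\frac{s+r_I}J\ln\Bigl(1+\frac s{r_I}\Bigr).
\]
Let $\Gamma_i$ be the sum of $G_k$ over the $i$th block of $I$, and let $\Gamma_0$ be the sum over the $2^j$ ticks just before $I$. Throughout its $i$th block, the window outputs
\begin{equation}\label{eq:local}
y_i=\argmin_y\Bigl\{\Bigl\langle\Gamma_{i-1}+\sum_{m=1}^{i-1}\Gamma_m,\;y\Bigr\rangle+\Bigl(1+\frac iM\Bigr)\psi_I(y)\Bigr\}.
\end{equation}

Let $I^0\subset\dots\subset I^J$ be the windows containing tick $k$. The point proposed by the shift $\tau$ and the point played are
\begin{equation}\label{eq:play}
X_k^\tau=V[I_1^J]+\sum_{j=0}^J(\text{current output of }I^j),\qquad
X_k=\frac1n\sum_{\tau=0}^{n-1}X_k^\tau .
\end{equation}
All shifts receive the same feedback. The point $X_k$ depends only on earlier ticks, and $X_1=x_0$.

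\paragraph{From ticks to rounds.}
Spread round $t$ over the time interval $(t-1,t]$, and write $f_s,L_s,v_s,u_s$ for the data of round $\lceil s\rceil$. MDA moves a virtual point $X(s)$, with $X(0)=x_0$, as follows.
\begin{enumerate}
\item During tick $k$, hold $X(s)=X_k$ and let $g(s)=2\nabla f_s(X_k)$.
\item End the tick as soon as the integral of $|g(s)|$ over it reaches $h$. A tick may span several rounds.
\item Feed the linear game with $G_k=\int g(s)\,ds$, $\Lambda_k=\int L_s\,ds$ and $V_k=\Lambda_k^{-1}\int L_sv_s\,ds$, where the integrals are over the tick.
\end{enumerate}
On seeing $f_t$, MDA simulates this process up to time $t$ and plays $x_t=\int_{t-1}^tX(s)\,ds$. We show below that each round contains finitely many ticks.

\subsection{Theoretical analysis}

Fix a comparator $U_1,\dots,U_N$ in the linear game, and put $U_k=x_0$ for $k\le0$. For the analysis only, put $G_k=0$, $U_k=V_k=U_N$ and $\Lambda_k=1$ for $k>N$. Define
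\[
\sP=\sum_k\norm{U_k-U_{k-1}},\qquad
\sE=\sum_k\Lambda_k|U_k-V_k|^2,\qquad
\sW=\sum_{-4n<k<N}\frac{h^2}{\Lambda_k}.
\]
For every window, $I_1,I_2,I_3$ lie in $(-4n,N)$. The target of a window is $z_I=U[I_1]-U[I^+]$ below level $J$, and $z_I=U[I_1]-V[I_1]$ at level $J$. Since $(I^j)^+=I_1^{j+1}$, the targets telescope:
\begin{equation}\label{eq:telescope}
U[I_1^0]=V[I_1^J]+\sum_{j=0}^Jz_{I^j}.
\end{equation}

The first lemma bounds the regret and movement of one window, including its moves from and back to the origin. Let $\Xi_I=\sum_{i=1}^M|\Gamma_i-\Gamma_{i-1}|^2$.

\begin{lemma}\label{lem:window}
For every window $I$,
\begin{multline*}
\sum_{i=1}^M\ip{\Gamma_i}{y_i-z_I}+\norm{y_1}+\sum_{i=1}^{M-1}\norm{y_{i+1}-y_i}+\norm{y_M}\\
\le7a\norm{z_I}+5b_I|z_I-c_I|^2+\frac{\Xi_I}{2b_I}+\frac{2a^2D^2}{4^Jb_I}.
\end{multline*}
\end{lemma}

The second lemma sums the two middle terms over all levels without losing a factor $J$.

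\begin{lemma}\label{lem:square}
For a uniformly random shift $\tau$, with sums over all of its windows,
\[
\E_\tau\sum_I\Lambda_I^*|z_I-c_I|^2\le17\,\sE,\qquad
\E_\tau\sum_I\frac{\Xi_I}{\Lambda_I^*}\le\frac{128}M\,\sW .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}. They yield the following guarantee for the linear game.

\begin{lemma}\label{lem:game}
With $X_0=x_0$,
\[
\sum_{k=1}^N\bigl(\ip{G_k}{X_k-U_k}+\norm{X_k-X_{k-1}}\bigr)\le22aJ\,\sP+86\beta\,\sE+\tfrac18\sW .
\]
\end{lemma}

\begin{proof}
Let $R^\tau$ be the left side with $X^\tau$ in place of $X$. By convexity it suffices to bound $\E_\tau R^\tau$. Fix $\tau$ and put $Z=D\sum_{I\text{ of level }J}|z_I|$.

By \eqref{eq:play} and \eqref{eq:telescope}, $R^\tau$ is at most the sum over all windows of the left side of Lemma~\ref{lem:window}, plus two further terms. The first is
\[
\sum_k\ip{G_k}{U[I_1^0]-U_k}\le2Mh\,\sP=2a\sP .
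\]
Here we used that $|U[I_1^0]-U_k|$ is at most the length of $U$ on $(k-2M,k]$. The second is the movement of the base point $V[I_1^J]=U[I_1^J]-z_{I^J}$. By Lemma~\ref{lem:avg}, it is at most $\sP+2Z$.

Below level $J$, the norm $\norm{z_I}$ is at most the length of $U$ on $I_1\cup I_2\cup I_3$. Each such level thus contributes at most $3\sP$ to $\sum_I\norm{z_I}$, and level $J$ contributes at most $Z$. Since $a\ge20$ and $J\ge5$,
\begin{equation}\label{eq:Rtau}
R^\tau\le22aJ\,\sP+8aZ+\sum_I\Bigl(5b_I|z_I-c_I|^2+\frac{\Xi_I}{2b_I}+\frac{2a^2D^2}{4^Jb_I}\Bigr).
\end{equation}

Cauchy--Schwarz gives $1/\Lambda(B)\le(\#B)^{-2}\sum_{k\in B}1/\Lambda_k$. Hence, for each level $j$ and each $m\le3$,
\[
\sum_{I\text{ of level }j}\frac1{\Lambda(I_m)}\le\frac{\sW}{a^24^j}.
\]
It follows that $\sum_I1/\Lambda_I^*\le4\sW/a^2$. Jensen's inequality gives $\sum_{I\text{ of level }J}\Lambda(I_1)|z_I|^2\le\sE$, so Cauchy--Schwarz also yields
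\[
8aZ\le\frac{8D}{2^J}\sqrt{\sE\sW}\le\beta\sE+\frac{16D^2}{4^J\beta}\sW .
\]
Insert these bounds and Lemma~\ref{lem:square} into \eqref{eq:Rtau} to get
\[
\E_\tau R^\tau\le22aJ\,\sP+86\beta\,\sE+\frac1\beta\Bigl(\frac{64}M+\frac{24D^2}{4^J}\Bigr)\sW .
\]
By \eqref{eq:params}, the last coefficient is at most $65/(\beta M)=1/8$.
\end{proof}

We now return to the original problem. The next bound does not use quadratic growth, so the points $v_t$ may be arbitrary predictions.

\begin{lemma}\label{lem:master}
Let $\omega>0$ and $\Lambda_0=nh^2/(2\omega)$. Under Assumption~\ref{ass:smooth}, MDA is well defined, and every comparator satisfies
\[
\ALG\le2H+23aJ\,P+86\beta\,E+\omega .
\]
\end{lemma}

\begin{proof}
Stop the process at a time $S\in(0,T]$ that lies in some tick $N$, and cut that tick at $S$. Let $U_k=\Lambda_k^{-1}\int L_su_s\,ds$, with the integral over tick $k$. Then $\sP\le P$ by Lemma~\ref{lem:avg}, and $\sE\le E$ by Jensen's inequality.

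Within tick $k$, the distance $|U_k-u_s|$ is at most the length of $u$ in that tick. Therefore
\[
\int_0^S\ip{g(s)}{X(s)-u_s}\,ds\le\sum_{k=1}^N\ip{G_k}{X_k-U_k}+hP .
\]
For each completed tick, Cauchy--Schwarz gives $h^2/\Lambda_k\le\int|g(s)|^2/L_s\,ds$. The ticks $k\le0$ contribute $4nh^2/\Lambda_0=8\omega$ to $\sW$. Thus $\sW\le8\omega+\int_0^S|g(s)|^2/L_s\,ds$. Integrating \eqref{eq:lin} and applying Lemma~\ref{lem:game}, we obtain
\begin{equation}\label{eq:virtual}
\int_0^Sf_s(X(s))\,ds+\sum_{k=1}^N\norm{X_k-X_{k-1}}\le2H+23aJ\,P+86\beta\,E+\omega .
\end{equation}

The right side does not depend on $N$, while
\[
(N-1)^2h^2\le T\int_0^S|g(s)|^2\,ds\le8T\max_tL_t\int_0^Sf_s(X(s))\,ds .
\]
So only finitely many ticks begin before time $T$, and we may take $S=T$. By Jensen's inequality and Lemma~\ref{lem:avg}, $\ALG$ is at most the left side of \eqref{eq:virtual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
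Stay at $x_0$ as long as $f_t(x_0)=0$. Deleting these rounds does not increase $\OPT$. At the first other round $t$, start MDA with $\omega=\min_y\{f_t(y)+\norm{y-x_0}\}$, which lies in $(0,\OPT]$. By Lemma~\ref{lem:master} and $E\le2\kappa H$, the competitive ratio is
\[
O\bigl(KM^{1-1/q}J^{1+1/q}+\kappa/M\bigr).
\]
Let $\ell=\log_2(2\kappa D)$. Whenever $M\le4\kappa$, we have $J=O(\ell)$.

For (b), let $M$ be the least power of two that is at least $2\kappa^{q/(2q-1)}$.

For (a), first suppose that $\kappa\le D^6$. Take $(q,K)=(\infty,1)$, and let $M$ be the least power of two that is at least $\max\{2,\sqrt{\kappa/\ell}\}$. The ratio is $O(\sqrt{\kappa\ell}+\ell)$, and $\ell=O(\log2D)$. If $\kappa>D^6$, run CPD for the movement cost $|\cdot|$. By \cite[Theorem~1]{HYJZ26} and norm comparison, its ratio is at most $\frac{32}7D(1+\kappa^{1/3})=O(\sqrt\kappa)$.
\end{proof}

\section{$\ell_1$ movement}\label{sec:l1}

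This section proves Theorem~\ref{thm:l1} in its general form, with the separable terms $\chi_{t,i}$.

\subsection{Coordinatewise Steiner Descent}

Set
\[
\eps=\frac1{3\kappa^{1/3}},\qquad\alpha_t=24\eps^2L_t,\qquad\rho(\theta)=\cos^2\frac{\pi\theta}2\quad(-1\le\theta\le1).
\]
The function $\rho$ is a probability density with $\rho(\pm1)=0$ and $|\rho'|\le\pi\sqrt\rho$.

We describe the update in one coordinate and omit its index. Let $\mu$ be its weight, let $A=\pi\mu/\eps$, and put $W_0(y)=A|y-x_0|$. Given a scalar $g_t$, define
\begin{align*}
\ell_t(y)&=g_t(y-v_t)+\alpha_t(y-v_t)^2+2\chi_t(y),\\
Q_t(\theta)&=\argmin_y\{W_{t-1}(y)+\ell_t(y)-A\theta y\},\qquad
x_t=\int_{-1}^1Q_t(\theta)\rho(\theta)\,d\theta,\\
W_t(y)&=\min_{y'}\{W_{t-1}(y')+\ell_t(y')+A|y-y'|\}.
\end{align*}
Every $W_t$ is finite and convex, and $\ell_t$ is strongly convex, so the minimizers are unique.

Applying this rule in all coordinates maps a vector $g\in\R^d$ to a point $x_t(g)$. In round $t$, CSD finds a vector $g_t$ with
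\begin{equation}\label{eq:fixed}
g_t=2\nabla f_t(x_t(g_t)),
\end{equation}
plays $x_t(g_t)$, and updates the work functions with $g_t$.

\subsection{Theoretical analysis}

The following lemma, proved in Appendix~\ref{app}, shows that the update is well defined.

\begin{lemma}\label{lem:fixed}
Equation~\eqref{eq:fixed} has a solution, which is the minimizer of a strongly convex function.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
We first work in one coordinate. All integrals are over $\theta\in[-1,1]$. Let
\[
\Psi_t(\theta)=\min_y\{W_t(y)-A\theta(y-x_0)\},\qquad\Delta_t=\Psi_t-\Psi_{t-1}.
\]
Because $|\theta|\le1$, we have $\Psi_0=0$ and
$\Psi_t(\theta)=\min_y\{W_{t-1}(y)+\ell_t(y)-A\theta(y-x_0)\}$ for $t\ge1$. Consequently,
\[
\Delta_t(\theta)\ge\ell_t(Q_t(\theta)),\qquad\Psi_t'(\theta)=-A\,(Q_t(\theta)-x_0).
\]
Integration by parts gives $x_t-x_0=A^{-1}\int\Psi_t\rho'$, and hence
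\begin{equation}\label{eq:l1move}
\mu|x_t-x_{t-1}|\le\eps\int|\Delta_t|\sqrt\rho .
\end{equation}

Fix $t$ and $\theta$. Write $e=Q_t(\theta)-v_t$, $m=\Delta_t-g_te$ and $\hat\rho=\rho+\eps^2$. Then
\[
m\ge\alpha_te^2+2\chi_t(Q_t)\ge0,\qquad\eps\sqrt\rho\le\hat\rho/2,\qquad\sqrt\rho+\eps\le\sqrt{2\hat\rho}.
\]
These inequalities and AM--GM give
\begin{align*}
\rho\,(g_te+\chi_t(Q_t))+\eps\sqrt\rho\,|\Delta_t|
&\le\hat\rho\Bigl(g_te+\chi_t(Q_t)+\frac m2\Bigr)+\eps\sqrt{2\hat\rho}\,|g_te|\\
&\le\hat\rho\Bigl(g_te+\chi_t(Q_t)+\frac m2+\frac{\alpha_te^2}2\Bigr)+\frac{\eps^2g_t^2}{\alpha_t}
\le\hat\rho\Delta_t+\frac{\eps^2g_t^2}{\alpha_t}.
\end{align*}
Integrate over $\theta$, and use \eqref{eq:l1move} and the convexity of $\chi_t$:
\begin{equation}\label{eq:l1step}
g_t(x_t-v_t)+\chi_t(x_t)+\mu|x_t-x_{t-1}|\le\int\hat\rho\Delta_t+\frac{2\eps^2g_t^2}{\alpha_t}.
\end{equation}

The integrals in \eqref{eq:l1step} sum to $\int\hat\rho\Psi_T$. Since $\hat\rho$ is even and has mass $1+2\eps^2$, every comparator satisfies
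\[
\int\hat\rho\Psi_T\le(1+2\eps^2)W_T(u_T)\le(1+2\eps^2)\sum_t\bigl(\ell_t(u_t)+A|u_t-u_{t-1}|\bigr).
\]
We also have $2\eps^2g_t(u_t-v_t)\le\eps^2g_t^2/\alpha_t+\eps^2\alpha_t(u_t-v_t)^2$. Using $3\eps^2/\alpha_t=1/(8L_t)$ and $\eps\le1/3$, we conclude that
\begin{multline*}
\sum_t\bigl(g_t(x_t-u_t)+\chi_t(x_t)+\mu|x_t-x_{t-1}|\bigr)\\
\le\sum_t\Bigl(\frac{g_t^2}{8L_t}+32\eps^2L_t(u_t-v_t)^2+3\chi_t(u_t)+\frac4\eps\mu|u_t-u_{t-1}|\Bigr).
\end{multline*}

Now sum over the coordinates and add \eqref{eq:lin}, which applies by \eqref{eq:fixed}. The squared gradients cancel, and we obtain
\[
\ALG\le2H+32\eps^2E+3\sum_{t,i}\chi_{t,i}(u_{t,i})+\frac4\eps P .
\]
Finally, $4/\eps=12\kappa^{1/3}$ and $2H+32\eps^2E\le(2+\frac{64}9\kappa^{1/3})H\le12\kappa^{1/3}H$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $x_0=0$, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs. Parts (a)--(c) of Theorem~\ref{thm:lower} come from a single construction.

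\begin{lemma}\label{lem:lower}
Let $w_1,\dots,w_N$ be nonzero orthogonal vectors, and put $\pi_t(x)=\ip{w_t}x/|w_t|^2$. Suppose that, for all $t$, all $x$ and all choices of signs,
\[
|\pi_t(x)|\le\norm x,\qquad\Bigl\lVert\sum_i\pm w_i\Bigr\rVert\le R,\qquad\sum_{i>t}|w_i|^2\le S|w_t|^2 .
\]
Then every randomized algorithm has ratio at least $\frac13\min\{N/R,\kappa/S\}$ on $\Fk$.
\end{lemma}

\begin{proof}
For $t\le N$, let $v_t=\sum_{i\le t}\sigma_iw_i$ and
\[
f_t(x)=\frac{1-1/\kappa}2\,\pi_t(x-v_t)^2+\frac{|x-v_t|^2}{2\kappa|w_t|^2}.
\]
The Hessian has eigenvalues $|w_t|^{-2}$ and $|w_t|^{-2}/\kappa$, so $f_t\in\Fk$. Moreover,
\[
f_t(x)\ge\tfrac12(\pi_t(x)-\sigma_t)^2\ge|\pi_t(x)-\sigma_t|-\tfrac12 .
\]
Round $t$ therefore costs the learner at least $|\pi_t(x_{t-1})-\sigma_t|-\frac12$. Since $\sigma_t$ is independent of $x_{t-1}$, this has expectation at least $\frac12$. The comparator that moves to $v_N$ at once pays at most $R+NS/(2\kappa)$. Hence some choice of signs forces a ratio of at least $N/(2R+NS/\kappa)$.
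\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q=\max\{p,2\}$, let $n$ be a power of two, and let $m,B$ be positive integers. Take $m$ disjoint groups of coordinates, where group $k\in\{0,\dots,m-1\}$ consists of $n$ cells of $B^k$ coordinates. Each group supplies $n$ orthogonal vectors that are constant on cells. For $p\ge2$ these are the indicators of the cells. For $p<2$ their values on the cells are the rows of an $n\times n$ Hadamard matrix.

Normalize the $N=mn$ vectors in $\ell_p$, and order them by decreasing Euclidean length. Each has constant absolute value on its support, so H\"older's inequality gives $|\pi_t(x)|\le\norm x_p$.

A signed sum within one group has $\ell_p$ norm at most $n^{1/q}$. For $p\ge2$ this holds because the supports are disjoint. For $p<2$ it follows from orthogonality, since the $p$th power mean is at most the quadratic mean. Thus we may take $R=m^{1/p}n^{1/q}$.

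A vector with support size $s$ has squared Euclidean length $s^{1-2/p}$. So squared lengths drop by the factor $\nu=B^{|1-2/p|}$ from one group to the next. We may take $S=n$ if $m=1$, and $S=n-1+n/(\nu-1)$ whenever $\nu>1$. We now apply Lemma~\ref{lem:lower}.

\emph{(a)} Take $m=1$, and let $n$ be the largest power of two that is at most $\kappa^{1/(2-1/q)}$. Then $n\le\kappa^{2/3}\le d$, and the ratio is at least $\frac13\min\{n^{1-1/q},\kappa/n\}\ge\kappa^{\theta_p}/6$.

\emph{(b)} Take $B=2$ and $m=\lfloor\frac12\log_2d\rfloor$, and let $n$ be the largest power of two that is at most $\sqrt{\kappa/m}$. The construction uses fewer than $n2^m\le d$ coordinates. Here $R=1$ and $S\le2n$, so the ratio is at least $\frac13\min\{mn,\kappa/(2n)\}\ge\frac16\sqrt{\kappa m}$.

\emph{(c)} Take $n=1$ and $B=\lceil(m+1)^{1/|1-2/p|}\rceil$. Then $S\le1/m$, and the ratio is at least $\frac13m^{1-1/p}$. At most $B^m$ coordinates are used, so we may take $m=\Omega_p(\log d/\log\log d)$.

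\emph{(d)} Let $n$ be a power of two and $d=n+n^4$. Let $w_1,\dots,w_n\in\R^{n^4}$ be Hadamard rows normalized in $\ell_1$. Then $|w_i|^2=n^{-4}$ and $\norm{\sum_i\pm w_i}_1\le\sqrt n$. With $e_t$ the $t$th coordinate vector of $\R^n$, define
\[
\mathcal X=\Bigl\{\Bigl(y,\sum_i\eta_iw_i\Bigr):\ |\eta_i|\le1,\ |\eta_i-2ny_i|\le1\text{ for all }i\Bigr\},\qquad
f_t(x)=n^2\bigl|x-\sigma_t(e_t/n,w_t)\bigr|^2
\]
for $t\le n$. The comparator $u_t=(\sigma_te_t/n,\sum_i\sigma_iw_i)$ is feasible. It moves at most $\sqrt n+2$, and its total hitting cost is at most $1$.

With probability at least $1/2$, the learner has $\sigma_t\eta_t\le0$ before round $t$. If it then ends the round with $\sigma_t\eta_t\ge1/2$, it has moved at least $1/2$. Otherwise feasibility forces $\sigma_ty_t<3/(4n)$, and its hitting cost is at least $1/16$. Its expected total cost is therefore at least $n/32$, and the ratio is $\Omega(\sqrt n)=\Omega(d^{1/8})$.
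\end{proof}

\section{Conclusion}\label{sec:conclusion}

Euclidean conditioning remains effective when movement is measured in a different norm. The distortion enters the competitive ratio only logarithmically, and the uniform convexity of the movement norm sets the exponent of $\kappa$ between $1/3$ and $1/2$. Our bounds are tight up to constants for $\ell_1$ in high dimension, and for $\ell_\infty$ when $\log_2d\le\kappa\le d$. Two gaps remain: a factor $\log\log d$ for $\ell_\infty$ when $\kappa<\log_2d$, and the exact power of $\log d$ for $p\notin\{1,2,\infty\}$.

\section*{Disclosure of generative AI use}
This paper, including its proofs, was produced by an AI model.

\appendix
\section{Proofs of supporting results}\label{app}

\subsection{Proof of Lemma~\ref{lem:window}}

We omit the subscript $I$. The function $\phi$ is increasing, with $\phi(s)\ge s$ and $\phi''(s)=1/(J(s+r))$. Define its midpoint gap
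\[
\gamma(y,y')=\tfrac12\phi(\norm y)+\tfrac12\phi(\norm{y'})-\phi\bigl(\norm{(y+y')/2}\bigr)\ge0 .
\]

\paragraph{Regret.}
Let $F_i$ be the objective in \eqref{eq:local}. Let $F_{M+1}(y)=\ip{\sum_{i=1}^M\Gamma_i}y+2\psi(y)$, with minimizer $y_{M+1}$. Put $\xi_i=\Gamma_i-\Gamma_{i-1}$ and $\gamma_i=\gamma(y_i,y_{i+1})$. Since $F_i((y_i+y_{i+1})/2)\ge F_i(y_i)$, we have
\[
F_i(y_{i+1})-F_i(y_i)\ge2a\gamma_i+\tfrac b2|y_{i+1}-y_i|^2 .
\]
Moreover, $F_{i+1}-F_i=\ip{\Gamma_i+\xi_i}\cdot+\psi/M$ for $i<M$, and $F_{M+1}-F_M=\ip{\xi_M}\cdot$. Telescoping from $F_1(y_1)$ to $F_{M+1}(y_{M+1})\le F_{M+1}(z)$ gives
\[
F_{M+1}(z)\ge\psi(y_1)+\sum_{i=1}^M\Bigl(\ip{\Gamma_i}{y_i}+\frac{\psi(y_i)}M+2a\gamma_i+\ip{\xi_i}{y_{i+1}-y_i}+\frac b2|y_{i+1}-y_i|^2\Bigr).
\]
The last two terms sum to at least $-|\xi_i|^2/(2b)$, and $\psi(y)\ge a\norm y$. Therefore
\begin{equation}\label{eq:reg}
\sum_{i=1}^M\ip{\Gamma_i}{y_i-z}+a\Theta\le2\psi(z)+\frac\Xi{2b},\qquad
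\Theta:=\norm{y_1}+\frac1M\sum_{i=1}^M\norm{y_i}+\sum_{i=1}^M\gamma_i .
\end{equation}

\paragraph{Movement.}
For any $y,y'$, let $R=\norm y+\norm{y'}+r$ and $\gamma=\gamma(y,y')$. We claim that
\begin{equation}\label{eq:uc}
\norm{y-y'}\le\frac a{4M}(R+M\gamma).
\end{equation}
For $q=\infty$ this follows from the triangle inequality. For $q<\infty$, the function $s\mapsto\phi(s)-s^q/(q^2JR^{q-1})$ is convex and increasing on $[0,R-r]$. Its composition with the norm is thus convex on the ball of radius $R-r$. Uniform convexity now gives
\[
\gamma\ge\frac1{q^2JR^{q-1}}\Bigl(\frac{\norm{y-y'}}{2K}\Bigr)^q .
\]
Since $2q^{2/q}\le5$, we get $\norm{y-y'}\le5K(J/M)^{1/q}R\,(M\gamma/R)^{1/q}$. The inequality $s^{1/q}\le1+s$ then proves \eqref{eq:uc}.

The movement terms in the lemma sum to at most $2\norm{y_1}+2\sum_{i<M}\norm{y_{i+1}-y_i}$. By \eqref{eq:uc}, this is at most $a\Theta+ar$. In view of \eqref{eq:reg}, it remains to bound $2\psi(z)+ar$.

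\paragraph{The comparator.}
Put $s=\norm z$, $\zeta=b|z-c|^2$ and $\Upsilon=aD^2/b$, so that $4^Jr=\norm c+\Upsilon$. We have
\[
\frac{s^2}{\norm c+\Upsilon}\le2s+\frac{4\zeta}a .
\]
Indeed, this is clear if $s\le2\norm c$, and otherwise $s\le2\norm{z-c}\le2D|z-c|$. Next, $r\ln(1+s/r)\le s$ and $\ln(1+s/r)\le J\ln4+s/(4^Jr)$. Since $J\ge5$,
\[
a\phi(s)\le as\Bigl(1+\ln4+\frac3J\Bigr)+\frac{4\zeta}J\le3as+\zeta .
\]
Thus $2\psi(z)\le6as+4\zeta$. Finally, $a\norm c\le as+\sqrt{a\Upsilon\zeta}\le as+\zeta+a\Upsilon$, which gives $ar\le as+\zeta+2a\Upsilon/4^J$. Adding the last two bounds proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:square}}

\paragraph{An inequality for adjacent intervals.}
Take any positive weights $(\pi_k)_{k\in\mathbb Z}$ and any finitely supported vector sequence $(Y_k)$, both independent of $\tau$. Let $\bar Y_B$ be the $\pi$-weighted mean on $B$. For adjacent grid intervals $B,B'$ of the same size less than $n$, put
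\[
\mathcal D(B,B')=\frac{\pi(B)\pi(B')}{\pi(B)+\pi(B')}\,|\bar Y_B-\bar Y_{B'}|^2 .
\]
Summing over all such unordered pairs, we claim that
\begin{equation}\label{eq:haar}
\E_\tau\sum\mathcal D(B,B')\le2\sum_k\pi_k|Y_k|^2 .
\end{equation}
Call $B$ and $B'$ siblings if their union is a grid interval. The identity
\[
\mathcal D(B,B')=\pi(B)|\bar Y_B|^2+\pi(B')|\bar Y_{B'}|^2-\pi(B\cup B')|\bar Y_{B\cup B'}|^2
\]
shows that the sum over siblings telescopes to at most $\sum_k\pi_k|Y_k|^2$. The intervals of size $2^i<n$ are determined by $\tau\bmod2^i$. Given this residue, each adjacent pair is a pair of siblings with probability $1/2$. This proves \eqref{eq:haar}.

\paragraph{The first bound.}
Take $\pi=\Lambda$ and $Y=U-V$. Below level $J$ we have $z_I-c_I=Y[I_1]-Y[I^+]$, so
\[
|z_I-c_I|\le|Y[I_1]-Y[I_2]|+|Y[I_2]-Y[I_3]| .
\]
Since $\min\{s,s'\}\le2ss'/(s+s')$ for positive $s,s'$, it follows that
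\[
\Lambda_I^*|z_I-c_I|^2\le4\mathcal D(I_1,I_2)+4\mathcal D(I_2,I_3).
\]
Each adjacent pair is used by at most two windows. By \eqref{eq:haar}, these levels contribute at most $16\sE$ in expectation. Level $J$ contributes at most $\sE$ by Jensen's inequality.

\paragraph{The second bound.}
Now let $\mathcal D$ refer to unit weights and $Y=G$. For a window $I$ of level $j$, let $B_1,\dots,B_M$ be its blocks and $B_0$ the preceding grid interval of size $2^j$. Put $\mathcal D_I=\sum_{i=1}^M\mathcal D(B_{i-1},B_i)$ and $\varpi_I=\#I/\Lambda_I^*$. Then $\Xi_I=2^{j+1}\mathcal D_I$, and so
\begin{equation}\label{eq:layer}
\sum_I\frac{\Xi_I}{\Lambda_I^*}=\frac2M\sum_I\varpi_I\mathcal D_I=\frac2M\int_0^\infty\sum_{I:\,\varpi_I>s}\mathcal D_I\;ds .
\end{equation}

Fix $s>0$, and let $S_s=\{k\in(-4n,N):\Lambda_k<2/s\}$. Let $\Omega_s$ be the union of the intervals $I\cup I_1\cup I_2\cup I_3$ over all windows of \emph{all} shifts with $\varpi_I>s$.

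For such a window, some $I_m$ has average weight below $1/s$, so at least half of its ticks lie in $S_s$. Hence $S_s$ occupies at least $1/8$ of each interval in the union. A finite family of intervals has a subfamily with the same union that covers each point at most twice. Therefore $\#\Omega_s\le16\,\#S_s$.

The set $\Omega_s$ does not depend on $\tau$. If $\varpi_I>s$, then $\mathcal D_I$ involves only ticks in $\Omega_s$. For a fixed shift, each adjacent pair occurs in at most one $\mathcal D_I$. Applying \eqref{eq:haar} to $Y_k=G_k\mathbf 1[k\in\Omega_s]$ thus gives
\[
\E_\tau\sum_{I:\,\varpi_I>s}\mathcal D_I\le2h^2\,\#\Omega_s\le32h^2\,\#S_s .
\]
Since $h^2\int_0^\infty\#S_s\,ds=2\sW$, the expectation of \eqref{eq:layer} is at most $128\sW/M$. \qed

\subsection{Proof of Lemma~\ref{lem:fixed}}

In coordinate $i$, the point $Q_t(\theta)$ minimizes a fixed closed, strongly convex function plus the linear term $(g_i-A\theta)y$. It is therefore Lipschitz and nonincreasing in $g_i-A\theta$. So the $i$th coordinate of $x_t(g)$ is a continuous nonincreasing function $x_{t,i}(g_i)$ of $g_i$ alone. Consider
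\[
g\longmapsto(2f_t)^*(g)-\sum_{i=1}^d\int_0^{g_i}x_{t,i}(s)\,ds ,
\]
where $^*$ denotes the convex conjugate. The first term is closed and strongly convex because $f_t$ is smooth. The remaining part is convex and differentiable, with gradient $-x_t(g)$. Hence the function has a minimizer $g$, and it satisfies $x_t(g)\in\partial(2f_t)^*(g)$. This is equivalent to $g=2\nabla f_t(x_t(g))$. \qed

\end{document}
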